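# CoVaR under Asymptotic Independence and Total Positivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extreme value estimators of the conditional value-at-risk (CoVaR) replace the joint tail by its Ledford–Tawn limit, and their theory assumes that this limit is approached at a fast polynomial rate. We ask whether positive dependence can take the place of that assumption. If the joint survival function is totally positive of order two, the approximation never understates the polynomial order of CoVaR, and we find the sharp range of possible orders. We also bound its relative error and give a necessary and sufficient condition for the error to vanish. Under the smoothness assumed in earlier work, a logarithmic rate suffices. The same threshold decides whether CoVaR can be estimated consistently beyond the range of the data. Stochastic monotonicity in both directions gives no such gain.

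## 1 Introduction

The supervision of systemic risk requires an assessment of how much a financial system can lose when one of its institutions is in distress. The CoVaR of Adrian and Brunnermeier (2016), as modified by Girardi and Ergün (2013), measures this by a conditional quantile. Let $X$ and $Y$ be the losses of the institution and of the system, with continuous distribution functions $F_1$ and $F_2$, and let $\operatorname{VaR}_X(p)$ be the $(1-p)$-quantile of $X$. Then
$$\mathbb P\big(Y\ge \operatorname{CoVaR}_{Y|X}(p)\mid X\ge \operatorname{VaR}_X(p)\big)=p .$$
Write $Q$ for the distribution function of $(1-F_1(X),1-F_2(Y))$. Following Nolde et al. (2022), we express CoVaR through an adjustment factor $\eta_p$:
$$\operatorname{CoVaR}_{Y|X}(p)=\operatorname{VaR}_Y(p\eta_p),\qquad Q(p,p\eta_p)=p^2. \tag{1}$$

For small $p$ there are few observations in the relevant region, so $Q$ has to be extrapolated. The model of Ledford and Tawn (1996, 1997) assumes that
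$$\lim_{t\to0}t^{-\kappa}Q(tx,ty)=c(x,y)\in(0,\infty),\qquad x,y>0, \tag{2}$$
where $1/\kappa$ is the coefficient of tail dependence. The function $c$ is homogeneous of order $\kappa$, and we set it to zero on the axes. Asymptotic independence with positive association corresponds to $1<\kappa<2$. For this case, Wang et al. (2026) and Zhong (2026) replace $\eta_p$ by the solution $\eta_p^*$ of
$$c(1,\eta_p^*)=p^{2-\kappa}. \tag{3}$$
Nolde et al. (2022) introduced this approximation for $\kappa=1$.

The step from (1) to (3) is delicate, because $\eta_p\to0$ while (2) concerns fixed directions. All three papers justify it by a condition at least as strong as
$$Q(x,y)-c(x,y)=o\big((x\vee y)^2\big), \tag{4}$$
that is, by a rate $o(t^{2-\kappa})$ in (2). This requires the remainder to be smaller than the joint tail of an independent pair, and many standard models fail it. Das and Fasen-Hartmann (2023) instead assume uniform convergence of certain ratios of inverse functions, and Li and Joe (2025) derive the behaviour of CoVaR from tail expansions of the copula.

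In their simulations, which include a model that violates (4), Wang et al. (2026) find that their estimator tends to exceed the true value, and they regard it as conservative. This suggests two questions. Is there a form of positive dependence under which (3) errs on the safe side? Can such a property replace (4)?

We answer both for total positivity of order two (TP2). On the polynomial scale, (3) is then always conservative. When $c(1,s)/s$ has a finite limit at zero, as the three papers assume, every polynomial rate in (2) gives $\eta_p/\eta_p^*\to1$. If that limit is approached at order $s^r$, the exact threshold for the rate is
$$o\big((\log 1/t)^{-1-1/r}\big),$$
whatever the value of $\kappa$. At slower rates no estimator of CoVaR is consistent at all polynomially small levels, even if $c$ is known. In contrast, (4) cannot be relaxed when $X$ and $Y$ are only stochastically increasing in each other.

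Some of our tools are classical. The TP2 survival functions are those of the right corner set increasing pairs of Harris (1970). Our constructions use their Poisson representation, which goes back to Balkema and Resnick (1977); see also Joe (1997). Wadsworth and Tawn (2013) study joint tails along power curves and show that a positive dependence condition makes their angular dependence function convex. The upper bound in Theorem 1 is a tangent bound in the same spirit, although we do not assume that this function exists. Siburg (2026) links $c$ to the angular dependence function under further regularity conditions.

Section 2 states the results, Section 3 applies them to two models, and Section 4 contains the proofs.

## 2 Main results

### 2.1 Probabilistic framework

Except in Section 2.6, we assume (2) with $1<\kappa<2$. If (1) has several solutions, $\eta_p$ denotes any of them. The first assumption is our dependence condition. It holds, for instance, whenever $(X,Y)$ has a TP2 density.

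**Assumption 1.** For $x\le x'$ and $y\le y'$, we have $Q(x,y)Q(x',y')\ge Q(x,y')Q(x',y)$.

The second assumption specifies a rate in (2). Here $q$ is a positive nondecreasing function with $q(0+)=0$.

**Assumption 2.** As $t=x\vee y\to0$, we have $Q(x,y)-c(x,y)=O(t^\kappa q(t))$.

Let $\mathcal T(c)$ be the set of copulas that satisfy (2) and Assumption 1, and let $\mathcal T(c,q)$ be the subset that also satisfies Assumption 2. We consider only functions $c$ for which $\mathcal T(c)$ is nonempty. Lemmas 1 and 4 below characterize them.

The results depend on $c$ through its elasticity
$$\beta(s)=\frac{s\,c_y(1,s)}{c(1,s)},\qquad 0<s\le1,$$
where $c_y$ is the left partial derivative. By Lemma 1, as $s\downarrow0$, $\beta(s)$ increases to a limit $\beta\in[\kappa-1,1]$, so that $c(1,s)=s^{\beta+o(1)}$. Let $\tilde\beta$ be the corresponding limit for $c(s,1)$. The limit
$$\sigma=\lim_{s\downarrow0}c(1,s)/s\in(0,\infty]$$
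also exists, and $\sigma<\infty$ implies $\beta=1$.

### 2.2 Conservativeness

Put $\xi_p=\log\eta_p/\log p$. If $Y$ has extreme value index $\gamma>0$, then $\operatorname{CoVaR}_{Y|X}(p)=p^{-\gamma(1+\xi_p)+o(1)}$. By (3), the same exponent for $\eta_p^*$ converges to
$$\xi^*=(2-\kappa)/\beta .$$
Write $\mathcal T_\tau(c)=\mathcal T(c,t^\tau)$ for $\tau>0$, and $\mathcal T_0(c)=\mathcal T(c)$. Define
$$J_\tau=\Big[\,2-\kappa+\tau\,\frac{1-\beta}{\beta},\ \min\{1,\xi^*\}\Big],\qquad 
\tau_c=(\kappa-1)\,\frac{\beta\wedge\tilde\beta}{1-\beta\wedge\tilde\beta}\in(0,\infty].$$

**Theorem 1.**

(i) If $0\le\tau<2-\kappa$ and $Q\in\mathcal T_\tau(c)$, then every limit point of $\xi_p$ as $p\to0$ lies in $J_\tau$.

(ii) If also $\tau<\tau_c$, then $\mathcal T_\tau(c)$ is nonempty, and every interior point of $J_\tau$ is the limit of $\xi_p$ for some member of it.

(iii) If $\tau>\tau_c$, then no copula, TP2 or not, satisfies Assumption 2 with $q(t)=t^\tau$.

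Thus $\limsup\xi_p\le\xi^*$ without any rate condition, and $\xi_p\to\xi^*$ when $\beta=1$. When $\beta<1$, the approximation can overstate CoVaR by a power of $1/p$. Part (iii) shows that uniform margins limit the speed of convergence in (2). In particular, (4) is impossible when $\tau_c<2-\kappa$.

### 2.3 Accuracy of the approximation

We now turn from exponents to ratios. Define
$$D(z)=\inf_{0<s\le1}\Big\{1-\beta(s)+\frac{z}{c(1,s)}\Big\},\qquad \Delta(p)=D(q(p))\log(1/p).$$
We call $q$ *subpolynomial* if $\log q(t)=o(\log t)$ as $t\to0$.

**Theorem 2.**

(i) Let $Q\in\mathcal T(c,q)$. There is a constant $C$ such that, for small $p$ and all $0<s\le1$,
$$\Big|\log\frac{Q(p,ps)}{c(p,ps)}\Big|\le C\,\big(1+\log(1/s)\big)\,D(q(p)). \tag{5}$$
Moreover, $\log(\eta_p/\eta_p^*)=O(\Delta(p))$.

(ii) Let $q$ be subpolynomial. Then some $Q\in\mathcal T(c,q)$ satisfies
$$\limsup_{p\to0}\frac{|\log(\eta_p/\eta_p^*)|}{\Delta(p^2)}>0 .$$
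Furthermore, $\eta_p/\eta_p^*\to1$ for every $Q\in\mathcal T(c,q)$ if and only if $\Delta(p)\to0$.

Assumption 2 by itself says nothing about the relative error once $c(1,s)$ falls below $q(p)$. Inequality (5) controls that error all the way to the axis. If $q(t)$ is a power of $\log(1/t)$, then $\Delta(p^2)\asymp\Delta(p)$, so the order in (i) is attained.

**Corollary 1.** Suppose that $\sigma<\infty$.

(a) $\Delta(p)\to0$ for $q(t)=t^\tau$ with any $\tau>0$.

(b) If $\sigma-c(1,s)/s\asymp s^r$ as $s\to0$ for some $r>0$, then $\Delta(p)\to0$ if and only if $q(t)=o\big((\log1/t)^{-1-1/r}\big)$.

(c) If $c(1,s)=\sigma s$ for small $s$, then $\Delta(p)\to0$ if and only if $q(t)=o(1/\log(1/t))$.

### 2.4 Estimation and consistency

The threshold in Theorem 2 also governs estimation. For the margin we use a standard tail condition.

**Assumption 3.** There are $A,\gamma,\rho>0$ such that $\operatorname{VaR}_Y(v)=Av^{-\gamma}(1+O(v^\rho))$ as $v\to0$.

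Given $n$ independent copies of $(X,Y)$, let $N(i,j)$ count those whose $X$ is among the $i$ largest and whose $Y$ is among the $j$ largest. Take $k=\lceil\sqrt n\,\rceil$ and $l=\lceil k/\log n\rceil$. Let $\widehat\gamma$ be the estimator of Hill (1975) based on the order statistics $Y_{n,n-k}\le\dots\le Y_{n,n}$. Set
$$\widehat\kappa=\log_2\frac{N(2k,2k)}{N(k,k)},\qquad 
\widehat\eta_p=\frac{lp}{N(k,l)}\Big(\frac{k}{np}\Big)^{\widehat\kappa-1},$$
with arbitrary values if a count is zero. Extrapolating as in Weissman (1978) gives
$$\widehat{\operatorname{CoVaR}}_{Y|X}(p)=Y_{n,n-k}\Big(\frac{k}{np\,\widehat\eta_p}\Big)^{\widehat\gamma}.$$
This estimator is chosen for simplicity, and we make no claim about its efficiency.

**Theorem 3.** Let Assumption 3 hold.

(i) Suppose that $\sigma<\infty$, $Q\in\mathcal T(c,q)$ and $\Delta(t)\to0$ as $t\to0$. If $p=p_n\to0$ and $\log(1/p)=O(\log n)$, then
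$$\widehat{\operatorname{CoVaR}}_{Y|X}(p)\big/\operatorname{CoVaR}_{Y|X}(p)\xrightarrow{\ \mathbb P\ }1 .$$

(ii) Suppose that $q$ is subpolynomial and $\Delta(t)\not\to0$. Let $p=n^{-\zeta}$ with $\zeta>1$. For every sequence of estimators, even one that uses $c$, $F_1$ and $F_2$, there is a $Q\in\mathcal T(c,q)$ under which its ratio to $\operatorname{CoVaR}_{Y|X}(p)$ does not tend to one in probability.

### 2.5 Stochastic monotonicity is not enough

The variables $X$ and $Y$ are stochastically increasing in each other exactly when $Q$ is concave in each argument. This condition cannot replace Assumption 1, even when $c$ is a multiple of a Cuadras–Augé copula, to which Corollary 1(c) applies.

**Theorem 4.** Let $\alpha=\kappa-1$ and $0<\tau\le2-\kappa$. Put $\epsilon=\alpha(1-\alpha)/3$ and $\theta=(\alpha+\tau)/(1+\tau)$. Then
$$Q(x,y)=(1-\epsilon)(x\wedge y)(x\vee y)^\alpha+\epsilon\min\big\{y,\ xy^\theta,\ x(x\vee y)^{\alpha+\tau}\big\}$$
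is a copula that is concave in each argument. It satisfies Assumption 2 with $c(x,y)=(1-\epsilon)(x\wedge y)(x\vee y)^\alpha$ and $q(t)=t^\tau$. If $\tau<2-\kappa$, then
$$\xi_p\to\min\Big\{1,\frac{2-\kappa}{\kappa-1+\tau}\Big\}>\xi^* .$$
If $\tau=2-\kappa$, then $\eta_p/\eta_p^*=1-\epsilon$ for small $p$.

So for such copulas the approximation can understate CoVaR by a power of $1/p$, and the $o$ in (4) cannot even be replaced by $O$.

### 2.6 Extensions

**Asymptotic dependence.** Theorem 2(i) and Corollary 1(a) also hold for $\kappa=1$. Lemmas 1 and 2 are unchanged, and $c(1,s)\le s$ gives $\sigma\le1$. In the last step of the proof of Theorem 2(i), both $u_p$ and $u_p^*$ tend to infinity, where the slope that is used there tends to one. Nolde et al. (2022) assume a rate $O(t^{\tilde\rho})$ with $\tilde\rho>1$. Under Assumption 1, any $\tilde\rho>0$ gives $\eta_p/\eta_p^*\to1$.

**Slowly varying factors.** The case $\tau=0$ of Theorem 1(i) uses only the convergence of $Q(tx,ty)/Q(t,t)$ and the relation $\log Q(t,t)\sim\kappa\log t$. It therefore allows a slowly varying factor in (2), and it covers Gaussian copulas with correlation in $(0,1)$.

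## 3 Examples

**Model 1.** Let $X=RW_1$ and $Y=RW_2$, where $R,W_1,W_2$ are independent Pareto variables with tail indices $\kappa,1,1$. Up to marginal transformations, this is a case of the model of Huser and Wadsworth (2019). For $1\le u\le v$,
$$\mathbb P(X>u,Y>v)=\mathbb E\Big[\Big(1\wedge \frac Ru\Big)\Big(1\wedge \frac Rv\Big)\Big]
=\frac{\kappa\,u^{1-\kappa}v^{-1}}{(2-\kappa)(\kappa-1)}-\frac{v^{-\kappa}}{\kappa-1}-\frac{\kappa}{(2-\kappa)uv}.$$
The kernel $1\wedge(r/u)$ is TP2, so Assumption 1 follows from the composition formula (Karlin, 1968). Setting $u=1$ gives the margins. Inverting them shows that $c(1,s)$ is proportional to $\kappa s/(2-\kappa)-s^\kappa$ for $s\le1$. The rate is $q(t)=t^{\min(\kappa-1,\,2-\kappa)}$, and it is exact on the diagonal. Hence (4) fails for every $\kappa\in(1,2)$, whereas Theorems 2(i) and 3(i) apply.

**Model 2.** Let $Q(x,y)=\exp\{-\ell(-\log x,-\log y)\}$ be an inverted Hüsler–Reiss copula, which is the second simulation model of Wang et al. (2026). It is TP2 because $\ell$ is convex and homogeneous, hence submodular. Here $c(x,y)=(xy)^\theta$ with $\theta=\ell(1,1)/2\in(1/2,1)$. Thus $\beta=\theta$ and $\xi^*=(2-2\theta)/\theta$.

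The true factor is $\eta_p=p^\xi$, where $\ell(1,1+\xi)=2$. Strict convexity gives $2>2\theta+\theta\xi$, so $\xi<\xi^*$. The approximation therefore overstates CoVaR by a factor of order $p^{-\gamma(\xi^*-\xi)}$ under Assumption 3.

For this $c$ we have $\tau_c=\theta(2\theta-1)/(1-\theta)$, which is below $2-\kappa$ exactly when $\theta<2/3$. In that range no distribution with limit $(xy)^\theta$ satisfies (4).

## 4 Proofs

Write $a=\log(1/p)$ and $c_0=c(1,1)$, and let $C$ denote constants that may change between lines. Define
$$M(a,b)=a+b+\log Q(e^{-a},e^{-b}),\qquad m(a,b)=a+b+\log c(e^{-a},e^{-b}).$$
By homogeneity, for real $u$,
$$m(a,a+u)=(2-\kappa)a+\log c_0+\phi(u),\qquad \phi(u):=u+\log\frac{c(1,e^{-u})}{c_0}. \tag{6}$$
With $u_p=\log(1/\eta_p)$ and $u_p^*=\log(1/\eta_p^*)$, equations (1) and (3) become
$$u_p=M(a,a+u_p),\qquad u_p^*=m(a,a+u_p^*). \tag{7}$$
For small $p$ we have $0<u_p\le a$, because $Q(p,p)>p^2$ and $Q(p,y)\le y$.

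Four lemmas precede the proof of Theorem 1. The first two describe members of $\mathcal T(c)$, and the next two construct them.

**Lemma 1.** Let $Q\in\mathcal T(c)$. Then $M$ is supermodular, and it is nondecreasing and 1-Lipschitz in each argument. The function $\phi$ is concave, with slopes in $[0,2-\kappa]$.

**Proof.** Assumption 1 with $x'=y'=1$ gives $Q(x,y)\ge xy$, so $M$ is finite. The same assumption says that $M$ is supermodular. Since $M$ vanishes on the axes, it is nondecreasing. The Lipschitz bound holds because $Q$ is nondecreasing.

All three properties pass to
$$m(a,b)-\log c_0=\lim_{h\to\infty}\{M(a+h,b+h)-M(h,h)\}.$$
Supermodularity on $[0,h]\times[u,u+h]$ gives $2\phi(u)\ge\phi(u+h)+\phi(u-h)$, so the continuous function $\phi$ is concave. Monotonicity of $m$ in its two arguments gives the two bounds on the slopes. ∎

Let $g$ be the right derivative of $\phi$, so that $g(u)=1-\beta(e^{-u})$ for $u\ge0$. Let $\pi$ be the measure on $[-\infty,\infty]$ with total mass $2-\kappa$ and $\pi((u,\infty])=g(u)$. Interchanging $x$ and $y$ reflects $\pi$. We have $\pi(\{\infty\})=1-\beta$ and $\pi(\{-\infty\})=1-\tilde\beta$. The slope bounds give
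$$e^{-v}\le \frac{c(1,e^{-u-v})}{c(1,e^{-u})}\le e^{-(\kappa-1)v},\qquad v\ge0, \tag{8}$$
and the same holds for $c(\cdot,1)$.

Put $H_a(u)=M(a,a+u)-M(a,a)$ for $u\ge0$. Then $H_a(u)\in[0,u]$, and $H_a(u)\to\phi(u)$ as $a\to\infty$.

**Lemma 2.** Let $Q\in\mathcal T(c)$.

(i) For $u\ge K\ge0$,
$$0\le H_a(u)-H_a(K)\le(u+1)\sup_{a'\ge a}\{H_{a'}(K+1)-H_{a'}(K)\}.$$

(ii) Under Assumption 2 there are $h_0,C>0$ with the following property. If $p$ is small, $K\ge0$ and $h:=q(p)/c(1,e^{-K})\le h_0$, then
$$|M(a',a'+u)-m(a',a'+u)|\le Ch\qquad\text{for all }a'\ge a,\ 0\le u\le K+1 .$$

**Proof.** For an integer $j\ge0$, supermodularity allows us to raise the first argument of $M$ from $a$ to $a+j$:
$$\begin{aligned}H_a(K+j+1)-H_a(K+j)&=M(a,a+j+K+1)-M(a,a+j+K)\\&\le H_{a+j}(K+1)-H_{a+j}(K).\end{aligned}$$
Summing over $j<\lceil u-K\rceil$ proves (i).

For (ii), the ratio $Q/c$ at $(e^{-a'},e^{-a'-u})$ differs from one by at most $Cq(p)/c(1,e^{-K-1})$, since $q$ is monotone. By (8) this is at most $eCh$. Choose $h_0$ so that $eCh_0\le1/2$ and take logarithms. ∎

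**Lemma 3.** Let $\mu$ be a measure on $[0,\infty)^2$ whose marginals have densities at most one. Then $M(a,b)=\mu([0,a]\times[0,b])$ corresponds to a TP2 copula.

**Proof.** Add mass on $[0,\infty)\times\{\infty\}$ and $\{\infty\}\times[0,\infty)$ so that both marginals become Lebesgue measure on $[0,\infty)$. Let $(E_1,E_2)$ be the coordinatewise minimum of a Poisson process with this intensity. Then $\mathbb P(E_1>a,E_2>b)=e^{-a-b+M(a,b)}$, so $(e^{-E_1},e^{-E_2})$ has the required copula. It is TP2 because $M$ is supermodular. ∎

**Lemma 4.** Let $\phi$ be concave with slopes in $[0,2-\kappa]$. Let $\lambda,\tilde\lambda>0$ satisfy $(1-\beta)\lambda<\kappa-1$ and $(1-\tilde\beta)\tilde\lambda<\kappa-1$. There is a TP2 copula $Q_0$ such that, for large $a$ and all $u\ge0$,
$$M_0(a,a+u)=m(a,a+u\wedge\lambda a),\qquad M_0(a+u,a)=m(a+u\wedge\tilde\lambda a,a). \tag{9}$$
It satisfies $Q_0\le c$ near the origin, and it belongs to $\mathcal T_\tau(c)$ for $0\le\tau<\min(\beta\lambda,\tilde\beta\tilde\lambda)$.

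**Proof.** For $w\ge w_0$ and $v\in[-\infty,\infty]$, define
$$T(w,v)=\begin{cases}\big(\max\{w-v,\ w/(1+\lambda)\},\ w\big),&v\ge0,\\[2pt] \big(w,\ \max\{w+v,\ w/(1+\tilde\lambda)\}\big),&v<0.\end{cases}$$
Consider the image of $dw\,\pi(dv)$ under $T$. For fixed $v$, the first coordinate of $T$ increases in $w$ with slope $1$ or $1/(1+\lambda)$. The second slope occurs only if $v\ge\lambda w_0/(1+\lambda)$. Hence the first marginal has density at most
$$2-\kappa+\lambda\,\pi\big([\lambda w_0/(1+\lambda),\infty]\big).$$
As $w_0\to\infty$, this tends to $2-\kappa+\lambda(1-\beta)<1$. The second marginal is treated symmetrically.

Fix $w_0$ and $d>0$ so that both densities are at most $1-2d$ and $W:=\{(2-\kappa)w_0+\log c_0\}/d>0$. Add mass $d\,dw$ on the diagonal segment $\{(w,w):0\le w\le W\}$, and call the resulting measure $\mu_0$. Its marginal densities are at most $1-d$, so Lemma 3 gives a copula $Q_0$.

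Let $a\ge w_0\vee W$. The larger coordinate of $T(w,v)$ is $w$, so $M_0(a,a)=(2-\kappa)a+\log c_0$. Also,
$$M_0(a,a+u)-M_0(a,a)=\int_a^{a+u\wedge\lambda a}\pi([w-a,\infty])\,dw=\phi(u\wedge\lambda a). \tag{10}$$
This and its mirror image prove (9). Since $m$ is nondecreasing, $Q_0\le c$ near the origin, with equality unless $y<x^{1+\lambda}$ or $x<y^{1+\tilde\lambda}$. In those two regions, with $t=x\vee y$, the function $c$ is at most $t^{\kappa+\beta\lambda+o(1)}$ and $t^{\kappa+\tilde\beta\tilde\lambda+o(1)}$, respectively. This gives the rate. ∎

**Proof of Theorem 1.** (i) By (7), $u_p=(2-\kappa)a+o(a)+H_a(u_p)$. Let $\xi$ be a limit point of $\xi_p=u_p/a$. Then $2-\kappa\le\xi\le1$.

For fixed $K$, Lemma 2(i) and the inequality $\phi(K+1)-\phi(K)\le g(K)$ give
$$H_a(u_p)\le K+(u_p+1)(g(K)+o(1)).$$
Hence $\xi(1-g(K))\le2-\kappa$. Letting $K\to\infty$ yields $\xi\le\xi^*$.

Now let $\tau>0$ and $0<\lambda<\tau/\beta$. For $K=\lambda a$, the quantity $h$ in Lemma 2(ii) equals $p^{\tau-\beta\lambda+o(1)}$ and tends to zero. Therefore
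$$H_a(u_p)\ge\phi(u_p\wedge\lambda a)-o(1)\ge(1-\beta)(u_p\wedge\lambda a)-o(1),$$
and so $\xi\ge2-\kappa+(1-\beta)(\xi\wedge\lambda)$. If $\xi\le\lambda$, this would give $\xi\ge\xi^*>\lambda$, a contradiction. Thus $\xi\ge2-\kappa+(1-\beta)\lambda$, and we let $\lambda\uparrow\tau/\beta$.

(ii) Since $\tau<\tau_c$, Lemma 4 applies with any $\lambda$ between $\tau/\beta$ and $(\kappa-1)/(1-\beta)$ and a corresponding $\tilde\lambda$. It gives $Q_0\in\mathcal T_\tau(c)$. By (7) and (9), each limit point of $\xi_p$ solves $\xi=2-\kappa+(1-\beta)(\xi\wedge\lambda)$. The only solution is
$$\xi=\min\{\xi^*,\ 2-\kappa+(1-\beta)\lambda\}.$$
As $\lambda$ varies, this covers the interior of $J_\tau$.

(iii) Every copula satisfies $Q(t,ts)\le ts$. Assumption 2 then gives $c(1,s)\le t^{1-\kappa}s+Ct^\tau$. Taking $s=t^{\kappa-1+\tau}$ yields $\beta(\kappa-1+\tau)\ge\tau$. The same holds for $\tilde\beta$, so $\tau\le\tau_c$. ∎

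The lower bounds in Theorems 2 and 3 rest on one further lemma. It moves mass in $\mu_0$ in a way that changes $\eta_p$ but stays within the error allowed by Assumption 2.

**Lemma 5.** Let $q$ be subpolynomial. Every sequence of levels tending to zero has a subsequence $(p_j)$ for which there are a constant $\epsilon'>0$ and copulas $Q_\omega\in\mathcal T(c,q)$, indexed by $\omega\in\{0,1\}^{\mathbb N}$, with the following properties.

(a) Under $Q_\omega$, the factor $\eta_{p_j}$ depends only on $\omega_j$. The logarithms of its two values differ by $\epsilon'\Delta(p_j^2)$.

(b) If $\omega_i=\omega_i'$ for all $i<j$, then the laws $Q_\omega$ and $Q_{\omega'}$ are within total variation distance $p_j$.

**Proof.** *Construction.* Use the construction of Lemma 4 with $\lambda=\tilde\lambda<\min(\kappa-1,2-\kappa)$, and fix
$$0<\epsilon\le\tfrac12\min(d,\ \kappa-1,\ 2-\kappa).$$
Choose the subsequence so that $a_j=\log(1/p_j)$ satisfies $a_{j+1}>4a_j$, with $a_1$ large. Put $q_j=q(p_j^2)$, $D_j=D(q_j)$ and $\epsilon_j=\epsilon D_j$. Since $D_j\le 2-\kappa+q_j/c_0$, we may assume that $D_j\le1$. We distinguish two cases.

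- If $D_j\le2q_j/c_0$, put $K_j=0$, and let $\nu_j$ be the multiple of $\pi$ with mass $\epsilon_j$.
- Otherwise, define $K_j>0$ by $c(1,e^{-K_j})=2q_j/D_j$. The definition of $D$ gives $g(K_j)\ge D_j/2$. Let $\nu_j$ be the multiple of $\pi|_{(K_j,\infty]}$ with mass $\epsilon_j$.

In both cases $\nu_j\le\pi$ and
$$\epsilon_j\,c(1,e^{-K_j})\le q_j. \tag{11}$$
In the second case, (8) gives $c_0e^{-(\kappa-1)K_j}\ge2q_j$. As $q$ is subpolynomial, $K_j=o(a_j)$, and we may assume that $K_j<\lambda a_j/2$.

Let $I_j=[(1+\lambda/2)a_j,\ (1+\lambda)a_j]$. For $w\in I_j$, define
$$\pi_w^\omega=\pi-\nu_j+\epsilon_j\begin{cases}\delta_{K_j},&\omega_j=0,\\ \delta_\infty,&\omega_j=1,\end{cases}$$
where $\delta_v$ is the unit mass at $v$. For all other $w$, put $\pi_w^\omega=\pi$. Define $\mu_\omega$ as we defined $\mu_0$, with $dw\,\pi^\omega_w(dv)$ in place of $dw\,\pi(dv)$.

The mass added at stage $j$ lies in $[a_j/2,2a_j]^2$ and has marginal densities at most $(1+\lambda)\epsilon_j\le d$. The intervals $[a_j/2,2a_j]$ are disjoint, so Lemma 3 gives a TP2 copula $Q_\omega$.

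*The rate.* Each $\pi_w^\omega$ has mass $2-\kappa$, so $M_\omega(a,a)=M_0(a,a)$. As in (10), for large $a$,
$$M_\omega(a,a+u)-M_0(a,a+u)=\int_a^{a+u\wedge\lambda a}(\pi_w^\omega-\pi)([w-a,\infty])\,dw .$$
The range of integration meets at most one $I_j$. If it meets none, the difference is zero. If it meets $I_j$, then $a\le2a_j$, so $q(t)\ge q_j$ for $t=e^{-a}$.

The integrand vanishes for $w-a<K_j$, and its absolute value is at most $\epsilon_j$. The difference is therefore at most $\epsilon_jz$ in absolute value, where $z=(u-K_j)_+$. Using $Q_0\le c$, (8), (11) and $\epsilon_j\le(\kappa-1)/2$, we obtain
$$|Q_\omega-Q_0|(t,te^{-u})\le t^\kappa c(1,e^{-K_j})\,e^{-(\kappa-1)z}\,(e^{\epsilon_jz}-1)\le Ct^\kappa q_j\le Ct^\kappa q(t).$$

At the points $(te^{-u},t)$, the two copulas differ only through stages of the first case. There $K_j=0$, and the same estimate applies. Since $Q_0$ has a polynomial rate and $q$ is subpolynomial, $Q_\omega\in\mathcal T(c,q)$.

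*Properties (a) and (b).* The function $M_\omega(a_j,a_j+u)$ is constant for $u\ge\lambda a_j$, and $M_\omega(a_j,a_j)>\lambda a_j$ because $\lambda<2-\kappa$. By (7), $u_{p_j}=M_\omega(a_j,\infty)$, which depends only on $\omega_j$. For $w\in I_j$, the first coordinate of $T(w,\infty)$ is at most $a_j$, while that of $T(w,K_j)$ exceeds $a_j$. The two values of $u_{p_j}$ thus differ by
$$\epsilon_j|I_j|=\epsilon\lambda\,\Delta(p_j^2)/4 ,$$
which proves (a).

The mass removed does not depend on $\omega$, and the mass added at stages $i\ge j$ has second coordinate above $a_j$. In the setting of (b), therefore, $Q_\omega(x,y)=Q_{\omega'}(x,y)$ for $y\ge p_j$. The two laws agree outside $[0,1]\times[0,p_j]$, which has probability $p_j$ under each. ∎

**Proof of Theorem 2.** (i) Fix $K\ge0$, and let $h$ be as in Lemma 2. Suppose first that $h\le h_0$. For $u\le K$, Lemma 2(ii) gives $|H_a(u)-\phi(u)|\le Ch$. For $u>K$, both $H_a(u)-H_a(K)$ and $\phi(u)-\phi(K)$ lie in $[0,(u+1)(g(K)+Ch)]$, by the two parts of Lemma 2 and concavity.

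If instead $h>h_0$, then $|H_a(u)-\phi(u)|\le u\le uh/h_0$. In every case
$$|H_a(u)-\phi(u)|\le C(1+u)(g(K)+h),$$
with $C$ independent of $K$. The infimum of $g(K)+h$ over $K$ is $D(q(p))$. Moreover, $M(a,a)-m(a,a)=O(q(p))$ and $q(p)\le c_0D(q(p))$. This proves (5).

The function $u\mapsto u-m(a,a+u)$ has slope $1-g(u)\ge\kappa-1$ and vanishes at $u_p^*$. By (7), (5) and $u_p\le a$,
$$(\kappa-1)|u_p-u_p^*|\le|M(a,a+u_p)-m(a,a+u_p)|\le C(1+a)D(q(p)).$$

(ii) Apply Lemma 5 with the two constant sequences $\omega$. For at least one of them, $|\log(\eta_{p_j}/\eta^*_{p_j})|\ge\epsilon'\Delta(p_j^2)/2$ for infinitely many $j$. If $\Delta\not\to0$, we can start from levels along which $\Delta(p^2)$ is bounded away from zero, and then $\eta_p/\eta_p^*\not\to1$. The converse follows from (i). ∎

**Proof of Corollary 1.** When $\sigma<\infty$, the monotone function $g$ is integrable on $[0,\infty)$, and $c(1,e^{-K})\asymp e^{-K}$. Hence $Kg(K)\to0$ and
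$$D(z)\asymp\inf_{K\ge0}\{g(K)+ze^K\}.$$
For (a), take $K=\tau a/2$. In (b), $\int_K^\infty g\asymp e^{-rK}$, so monotonicity gives $g(K)\asymp e^{-rK}$ for large $K$. It follows that $D(z)\asymp z^{r/(1+r)}$. In (c), $g$ eventually vanishes, so $D(z)\asymp z$. ∎

**Proof of Theorem 3.** (i) Let $i,j=o(n)$, and suppose that $\nu=nQ(i/n,j/n)\to\infty$. We first show that
$$N(i,j)/\nu=1+O_{\mathbb P}(\nu^{-1/2}). \tag{12}$$
The $i$th smallest of $n$ uniform variables is $(i/n)(1+O_{\mathbb P}(i^{-1/2}))$, and $\nu\le i\wedge j$. Put $h=L\nu^{-1/2}$. With probability close to one for large $L$, the count $N(i,j)$ lies between the binomial counts for the two rectangles with corners $(1\pm h)(i/n,j/n)$. By Lemma 1, $Q(x,y)/(xy)$ is nonincreasing in each argument, so the means of these counts lie between $(1-h)^2\nu$ and $(1+h)^2\nu$. Chebyshev's inequality gives (12).

Put $t=k/n$. Then $nt^\kappa\asymp n^{1-\kappa/2}$, and $q(2t)\le c_0D(q(2t))=o(1/\log n)$. By (12) and Assumption 2,
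$$\widehat\kappa-\kappa=o_{\mathbb P}(1/\log n).$$
By (5) with $s=l/k$, we have $nQ(t,l/n)\sim\sigma lt^{\kappa-1}\to\infty$. Hence $N(k,l)/(\sigma lt^{\kappa-1})\to1$ in probability. Since $\log(k/np)=O(\log n)$,
$$\widehat\eta_p=\sigma^{-1}p^{2-\kappa}(1+o_{\mathbb P}(1)).$$
Theorem 2(i) gives $\eta_p\sim\eta_p^*\sim\sigma^{-1}p^{2-\kappa}$.

Under Assumption 3, $\widehat\gamma$ equals $\gamma$ times an average of $k$ independent standard exponential variables, plus $O_{\mathbb P}(t^\rho)$. Thus $\widehat\gamma-\gamma=o_{\mathbb P}(1/\log n)$. Also, $Y_{n,n-k}=At^{-\gamma}(1+o_{\mathbb P}(1))$ and $\operatorname{CoVaR}_{Y|X}(p)\sim A(p\eta_p)^{-\gamma}$. Substituting these relations into the estimator proves (i).

(ii) The function $D(q(\cdot))$ is monotone and $\log p_{n+1}\sim\log p_n$, so $\limsup_n\Delta(p_n^2)>0$. Apply Lemma 5 along sample sizes $n_j$ for which $\Delta(p_{n_j}^2)$ is bounded away from zero. By (a) and Assumption 3, there is an $\epsilon''>0$ such that, for large $j$, changing $\omega_j$ changes $\log\operatorname{CoVaR}_{Y|X}(p_{n_j})$ by more than $2\epsilon''$.

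Let $e_j(\omega)$ be the probability under $Q_\omega$ that the ratio of the estimator to CoVaR at sample size $n_j$ lies outside $[e^{-\epsilon''},e^{\epsilon''}]$. By (a) and (b), $e_j$ is continuous in $\omega$. If $\omega$ and $\omega'$ differ only in coordinate $j$, then (b) gives
$$e_j(\omega)+e_j(\omega')\ge1-n_j^{1-\zeta}.$$
Averaging over independent fair bits $\omega_i$ yields $\liminf_j\mathbb E\,e_j(\omega)\ge1/2$. By dominated convergence, $e_j(\omega)$ cannot tend to zero for every $\omega$. ∎

**Proof of Theorem 4.** Write $Q=(1-\epsilon)S+\epsilon B$, where $S=(x\wedge y)(x\vee y)^\alpha$ and $B$ is the minimum in the statement. Both functions are Lipschitz, vanish on the axes and have uniform margins. Put $\psi=\alpha+\tau\le1$. The unit square splits into four regions.

| Region | $B$ | $B_x$ | $B_y$ |
|---|---|---|---|
| 1: $y>x$ | $xy^\psi$ | $y^\psi$ | $\psi xy^{\psi-1}$ |
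| 2: $x^{1+\tau}<y<x$ | $x^{1+\psi}$ | $(1+\psi)x^\psi$ | $0$ |
| 3: $x^{1/(1-\theta)}<y<x^{1+\tau}$ | $xy^\theta$ | $y^\theta$ | $\theta xy^{\theta-1}$ |
| 4: $y<x^{1/(1-\theta)}$ | $y$ | $0$ | $1$ |

It suffices to show that $Q_x$ is nondecreasing in $y$, that $Q_x$ is nonincreasing in $x$, and that $Q_y$ is nonincreasing in $y$. The first property makes $Q$ a copula, and the other two give concavity. The function $S$ has all three properties. By the table, $B$ has them with two exceptions.

First, on the diagonal, $B_x$ and $B_y$ jump in the wrong direction by $\psi x^\psi\le x^\alpha$. The corresponding jumps of $S_x$ and $S_y$ have the right direction and size $(1-\alpha)x^\alpha$. They dominate because $(1-\epsilon)(1-\alpha)\ge\epsilon$.

Second, $B$ is convex in $x$ in region 2. There $y>x^{1+\tau}$, so
$$Q_{xx}=-(1-\epsilon)\alpha(1-\alpha)\,yx^{\alpha-2}+\epsilon\psi(1+\psi)x^{\psi-1}\le\{2\epsilon-3\epsilon(1-\epsilon)\}\,x^{\psi-1}\le0 .$$
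Hence $Q$ is a copula that is concave in each argument. Assumption 2 follows from $B\le(x\vee y)^{\kappa+\tau}$, and $\eta_p^*=p^{1-\alpha}/(1-\epsilon)$ for small $p$.

For $b>1$ we have $Q(p,p^b)\asymp p^{f(b)}$, where
$$f(b)=\min\big\{\alpha+b,\ \max(b,\ 1+\theta b,\ 1+\psi)\big\}.$$
If $\tau<1-\alpha$, then $1+\psi<2$ and $1/\theta>2-\alpha$. So $f(b)-2$ changes sign strictly at $b=\min(2,1/\theta)$, and $\xi_p\to\min(2,1/\theta)-1$. This is the stated limit.

If $\tau=1-\alpha$, then $S(p,p^{2-\alpha})=B(p,p^{2-\alpha})=p^2$. Since $Q(p,\cdot)$ is strictly increasing, $\eta_p=p^{1-\alpha}$. ∎
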